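# When does the rolling horizon procedure converge? Period criteria and complexity barriers for finite average-reward MDPs

Claude

*Autonomous unpublished manuscript*

**Abstract:** We ask when the Rolling Horizon procedure gives an average-optimal policy for all long horizons, in Markov Decision Processes with finitely many states and actions. We first require this for every terminal reward and every way of breaking ties. In a weakly communicating model with a single critical class, we prove that the procedure converges if and only if this class has the same period as the model. This covers all unichain models, and almost every reward function on any weakly communicating model. When the horizon may vary between decisions, we give a necessary and sufficient condition for all weakly communicating models: either Value Iteration converges for every terminal reward, or there is a single critical class with the period of the model. Both criteria can be checked in polynomial time. In contrast, deciding convergence is coNEXP-complete for communicating models with a fixed horizon, and for multichain models with a variable horizon. Finally, if the terminal reward is fixed to zero, convergence is undecidable and no computable function bounds the required horizon, even for communicating models with a single critical class.

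**Key-words:** Markov decision problems, Rolling horizon, Value iteration, Periodicity, Turnpike property, Complexity.

## 1 Introduction

### 1.1 Statement of the problem: exact conditions for the rolling horizon procedure

A controller observes the state $s_t$ of a finite Markov Decision Process (MDP), chooses an action $a_t$, and earns $r(s_t,a_t)$. A policy $\pi$ is judged by its gain
$$g^\pi(s)=\liminf_{n\to\infty}\frac1n\,\mathbb E^\pi_s\sum_{t=0}^{n-1}r(s_t,a_t),$$
whose maximum is $g^*(s)$. The Rolling Horizon (**RH**) procedure replaces this problem by a finite one. At each date it maximizes the expected total reward of the next $n$ stages, plus a terminal reward $v_0$ that is often zero, and applies only the first action. Let $u_n$ be the resulting gain.

Della Vecchia, Di Marco and Jean-Marie [6] raise two questions, for $v_0=0$.

**Q1** For which models does $u_n$ tend to $g^*$?

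**Q2** Can one compute a horizon that achieves a prescribed precision?

They prove that geometric convergence of the Value Iteration (**VI**) algorithm implies that of **RH**. The aperiodicity condition of Schweitzer and Federgruen [15] is therefore sufficient for Q1. They also observe that it is not necessary: on an uncontrolled periodic chain, **RH** is optimal although **VI** may oscillate.

This paper determines what is necessary, and where a usable criterion stops existing. The table summarizes the results for finite models. Convergence is always required for every way of breaking ties. The terms are defined in Sections 2 and 3.1.

| Terminal reward | Models | Fixed horizon | Variable horizon |
|---|---|---|---|
| every | weakly communicating, one critical class | iff Condition B | iff Condition B |
| every | weakly communicating | coNEXP-complete | iff Condition A or B |
| every | arbitrary | coNEXP-complete | coNEXP-complete |
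| zero | communicating, one critical class | undecidable | undecidable |

Condition A is that of Schweitzer and Federgruen. Condition B says that there is one critical class and that it has the period of the model. The mechanism is simple. If optimal behavior oscillates and the controller can alter its phase, some terminal reward makes it worth paying to do so. A finite-horizon plan expects this correction to last, whereas **RH** pays for it again and again.

Section 2 reduces convergence to a property of the periodic limits of **VI**. Section 3 proves the criteria. Section 4 proves the coNEXP-completeness results, Section 5 treats the zero terminal reward and Q2, and Section 6 concludes.

### 1.2 Literature review

The asymptotic behavior of undiscounted **VI** was described by Lanery [11] and by Schweitzer and Federgruen [15]; see the survey [7]. The condition of [15] is necessary and sufficient for the *values* to converge from every terminal reward. Our aim is the corresponding result for the *decisions*. We use the critical classes of [16], studied more generally by Akian and Gaubert [1]. Lemma 1 below is a version of their description of solutions by values on these classes.

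The results on **RH** that we know of are sufficient conditions or counterexamples. Alden and Smith [2] and Hernández-Lerma and Lasserre [10] assume ergodicity conditions. Arapostathis and Borkar [3] work under stabilizability hypotheses. In deterministic control, Grüne [9] uses a turnpike property, and Müller and Grüne [12] show by example that **RH** can fail when optimal operation is periodic. Example 4 of [6], adapted from [11], is another such failure. Convergence with a variable horizon is an average-reward form of the turnpike property of Shapiro [17].

Balaji et al. [4] prove that finding an optimal first action for one given horizon, written in binary, is EXPTIME-complete. Varonka and Watanabe [21] obtain decidable cases of reachability for Bellman operators. Our hardness proofs borrow three devices:

- the encoding of stacks by real numbers, from Siegelmann and Sontag [18];
- the elimination of subtraction by offsets, as used in [4];
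- clocks of prime lengths, as in [20].

## 2 The Value Iteration algorithm and its periodic limits

The state space $S$ and the action sets $A_s$ are finite. We write $P_aw(s)=\sum_jp(j|s,a)w(j)$. Starting from the terminal reward $v_0$, **VI** computes
$$v_n(s)=\max_{a\in A_s}\{r(s,a)+P_av_{n-1}(s)\}.$$
Let $A_n(s)$ be the set of maximizers. A decision rule $d$ selects one action in each state. It is *optimal* if the gain $g^d$ of the associated stationary policy equals $g^*$ at every state. It is an ***RH** rule of horizon $n$* if $d(s)\in A_n(s)$ for all $s$.

**Convergence concepts.** We say that **RH** *converges with fixed horizon* from $v_0$ if, for all large $n$, every **RH** rule of horizon $n$ is optimal. There are finitely many rules, so this means that $u_n\to g^*$ however ties are broken.

We say that **RH** *converges with variable horizon* from $v_0$ if, for some $N$, every rule with $d(s)\in\bigcup_{n\ge N}A_n(s)$ for all $s$ is optimal. In a finite model the worst gain is attained by a stationary policy. The controller then remains optimal if it picks any horizon $n\ge N$ at each decision, for instance according to the computing time available. This property implies the previous one.

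Convergence is *global* if it holds from every $v_0$.

**Remark 1.** Replace $r(s,a)$ by $r(s,a)+P_av_0(s)-v_0(s)$, and the terminal reward by zero. This changes neither the sets $A_n(s)$ nor the gain of any policy. The five conditions reviewed in [6] depend only on the transition law and on the gains of policies. Any condition of this kind that guarantees convergence from zero therefore guarantees global convergence. So a necessary and sufficient condition for global convergence is the weakest possible answer of this kind to Q1.

We use two published facts. First, $\max_aP_ag^*(s)=g^*(s)$ for every $s$ [13, Chapter 9]. Call an action *conserving* if it attains this maximum. Second, with $J=|S|!$, the sequence $v_{jJ+k}-(jJ+k)g^*$ converges as $j\to\infty$, for every $v_0$ and every $k$ [15, Section 5].

A *periodic solution* is a periodic sequence $(w_k)_{k\in\mathbb Z}$ of vectors such that
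$$w_k(s)=\max_{a\text{ conserving}}\{r(s,a)-g^*(s)+P_aw_{k-1}(s)\}.\tag{1}$$
The maximizers are called *greedy at time $k$*. They form a set $A^w_k(s)$.

**Proposition 1.**

(a) *For every $v_0$ there is a $J$-periodic solution $w$ such that $v_n-ng^*-w_n\to0$, and $A_n(s)\subset A_n^w(s)$ for all $s$ and all large $n$.*

(b) *For every periodic solution $w$ there is a $v_0$ such that $A_n(s)=A^w_n(s)$ for all $s$ and all $n\ge1$.*

*Proof.* For (a), let $w$ consist of the limits given by the second fact. Then
$$r(s,a)+P_av_{n-1}(s)-ng^*(s)=r(s,a)-g^*(s)+P_aw_{n-1}(s)+(n-1)\big(P_ag^*(s)-g^*(s)\big)+o(1).$$
This tends to $-\infty$ unless $a$ is conserving. Taking maxima gives (1). An action outside $A_n^w(s)$ falls short of the maximum by an amount bounded away from zero, which gives the inclusion.

For (b), take $v_0=w_0+\Lambda g^*$, with $\Lambda$ so large that non-conserving actions are never maximizers. By induction, $v_n=w_n+(n+\Lambda)g^*$, with the same maximizers as in (1). □

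Thus global convergence with fixed horizon holds if and only if, in every periodic solution, every rule that is greedy at a single time $k$ is optimal. For a variable horizon, the time $k$ may depend on the state. In both cases it is enough to examine $J$-periodic solutions.

## 3 Convergence of the RH procedure in weakly communicating models

### 3.1 Convergence conditions

A model is *weakly communicating* if it has a set $S_0$ of states such that:

- no action leaves $S_0$;
- each state of $S_0$ is accessible from every other state of $S_0$;
- every recurrent class of every decision rule lies in $S_0$.

It is *communicating* if $S_0=S$. The *period $\gamma$ of the model* is the period of the graph on $S_0$ that has an arc $s\to j$ whenever $p(j|s,a)>0$ for some $a$.

In such a model $g^*$ is constant and the optimality equation has a solution $h$ [13]. Put
$$c(s,a)=g^*+h(s)-r(s,a)-P_ah(s).$$
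Then $c\ge0$ and $\min_ac(s,a)=0$. The gain of a recurrent class is $g^*$ minus the stationary mean of $c$ on it.

An *end component* [5] is a nonempty set of state-action pairs whose transitions stay among its states and form a strongly connected graph. Inside it one can *steer* toward any of its states $s$. To do so, choose at every other state an action of the component that reduces the distance to $s$ with positive probability.

The maximal end components on which $c=0$ are the *critical classes* $C_1,\dots,C_\nu$, and their pairs are called *critical*. Their state sets, also written $C_i$, are disjoint. By steering, a pair is critical exactly when it belongs to a recurrent class of gain $g^*$ of some decision rule. Let $\gamma_i$ be the period of the graph of $C_i$. It is a multiple of $\gamma$.

**Condition A.** *Every critical class is aperiodic: $\gamma_1=\dots=\gamma_\nu=1$.*

**Condition B.** *There is one critical class, and $\gamma_1=\gamma$.*

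Condition A is Condition 1 of [6]. By [15], it holds if and only if $v_n-ng^*$ converges for every $v_0$. Condition B describes, for instance, a seasonal model whose optimal operation has no periodicity other than the calendar's.

**Remark 2.** A unichain model is weakly communicating and has $\nu=1$. In any weakly communicating model, $\nu=1$ for almost every $r$. Indeed, distinct recurrent classes of decision rules, viewed as sets of pairs, have distinct stationary frequencies. They therefore have distinct gains when $r$ avoids finitely many hyperplanes, and then exactly one of them is optimal.

**Remark 3.** For rational data, both conditions can be checked in polynomial time. A linear program gives $g^*$ and an $h$ with $c\ge0$, which suffices to identify the critical pairs. Maximal end components and periods are then computed by graph algorithms.

### 3.2 Convergence results

**Theorem 1.** *Consider a finite weakly communicating model.*

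(a) ***RH** converges globally with variable horizon if and only if Condition A or Condition B holds.*

(b) *If there is one critical class, **RH** converges globally with fixed horizon if and only if $\gamma_1=\gamma$. If $\gamma_1\ne\gamma$, there is a terminal reward for which, at infinitely many horizons, some **RH** rule is suboptimal from every initial state.*

The sets $A_n(s)$ for $s\in S_0$ depend only on the restriction of $v_0$ to $S_0$, and all recurrent classes lie in $S_0$. We may therefore assume $S=S_0$.

Consider the *product model* on $S\times\mathbb Z_J$. Its action $a$ leads from $(s,k)$ to $(j,k-1)$ with probability $p(j|s,a)$, at cost $c(s,a)$. After subtracting $h$, the $J$-periodic solutions are the fixed points of the monotone operator
$$Uw=\max_a\{-c(\cdot,a)+P_aw\}$$
of this model.

We need one observation on graphs. A strongly connected graph of period $q$ has a phase function $\varphi$, with values in $\mathbb Z_q$, that increases by one along each arc. Two given vertices are joined by walks of every large length in the appropriate residue class modulo $q$. If $q$ divides $J$, the product graph therefore splits into $q$ closed, strongly connected sets: the level sets of $k+\varphi(s)$ modulo $q$.

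Applied to the whole model, this gives $\gamma$ sets, which we call *sectors*. Applied to $C_i$ with its critical actions, it gives $\gamma_i$ sets, which we call the *cells* of $C_i$. Each sector contains $\gamma_i/\gamma$ cells of $C_i$.

**Lemma 1.** (a) *A fixed point of $U$ is constant on each cell, and every critical action is greedy at every time.* (b) *Two fixed points that agree on all cells are equal.*

*Proof.* (a) On a cell, $w\ge P_aw$ for every critical action $a$. The points where $w$ attains its minimum over the cell thus form a set closed under critical actions. This set is the whole cell, and so $w=P_aw$ there.

(b) Suppose that $w-w'$ has a positive maximum, and choose a greedy action for $w$ at each point. For this action, $w-w'\le P_a(w-w')$. The set of maximizers is therefore closed, and contains a recurrent class of the chosen chain.

Integrating $w=-c+P_aw$ against the stationary law of this class shows that $c=0$ on it. Its projection on $S$ is thus an end component with $c=0$. Hence the class lies in the union of the cells, where $w=w'$, a contradiction. The other inequality follows by symmetry. □

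The next lemma builds the terminal rewards on which **RH** fails.

**Lemma 2.** *Select one cell in each sector, and call the selected cells sources. Let $\mathcal W$ be the set of functions that vanish on the sources and satisfy $w\ge Uw$. Then $\mathcal W$ has a least element $\bar w$, and $U\bar w=\bar w$. Moreover, every cell that is not a source contains a point at which a non-critical action is greedy for $\bar w$.*

*Proof.* The zero function belongs to $\mathcal W$. From any point one can steer to the source of its sector, at a finite expected cost. Iterating $w\ge-c+P_aw$ along this policy bounds all members of $\mathcal W$ from below. Their pointwise infimum $\bar w$ belongs to $\mathcal W$ because $U$ is monotone.

Monotonicity also gives $U(U\bar w)\le U\bar w\le\bar w$. The function $U\bar w$ vanishes on the sources, since critical actions stay in them at no cost. So $U\bar w\in\mathcal W$, and $U\bar w=\bar w$.

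Suppose that a cell $Z$, not a source, has no greedy non-critical action. Lower $\bar w$ by a small $\varepsilon>0$ on $Z$, and examine the inequalities $w\ge-c+P_aw$.

- For a critical action at a point of $Z$, both sides drop by $\varepsilon$.
- For a non-critical action at a point of $Z$, the inequality was strict and remains true.
- Outside $Z$, only the right-hand side can decrease.

The new function belongs to $\mathcal W$, which contradicts minimality. □

*Proof of Theorem 1.* We use Proposition 1 throughout.

*Sufficiency.* Let $w$ be a fixed point of $U$. Under Condition A, each $C_i\times\mathbb Z_J$ is a single cell. By Lemma 1, $w$ coincides with its shift in time, so it does not depend on $k$. Every greedy rule $d$ then satisfies $w=-c_d+P_dw$. The mean cost of each recurrent class of $d$ is zero, and $d$ is optimal.

Under Condition B, each sector contains exactly one cell. Extend the value of $w$ on that cell as a constant over the sector. The result is a fixed point, because sectors are closed and $\min_ac=0$. By Lemma 1(b) it equals $w$. The greedy actions, at any time, are therefore those with $c=0$, and every rule made of such actions is optimal.

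*Necessity.* Suppose that both conditions fail. We can choose the sources so that each critical class has a cell that is not a source.

- If some $\gamma_i>\gamma$, take all sources among the cells of $C_i$. There are $\gamma$ sources and $\gamma_i$ such cells.
- Otherwise all $\gamma_i$ equal $\gamma$, and the failure of A and B gives $\gamma\ge2$ and $\nu\ge2$. Take a cell of $C_1$ in one sector, and cells of $C_2$ in the others.

By Lemma 2, for each $i$ there are a state $s_i\in C_i$, a time $k_i$, and a non-critical action $a_i$ that is greedy for $\bar w$ at $(s_i,k_i)$. Define a rule $d$ as follows. At $s_i$ it uses $a_i$. At the other states of $C_i$ it steers toward $s_i$ with critical actions. Outside the critical classes it uses actions greedy at time $k_1$. By Lemma 1(a), every action of $d$ is greedy at some time.

A recurrent class of $d$ with gain $g^*$ would consist of critical pairs of some $C_i$. Because of the steering it would contain $s_i$, whose action is not critical. So no such class exists, and $g^d<g^*$ at every state. This proves (a).

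If $\nu=1$, all actions of $d$ are greedy at the single time $k_1$. By Proposition 1(b), for a suitable terminal reward, $d$ is an **RH** rule for every horizon $n\equiv k_1\pmod J$. When $\nu=1$, Condition A implies Condition B, so (b) follows. □

If $\gamma=1$, Condition B implies Condition A. The implication from **VI** to **RH** proved in [6] can then be reversed.

**Corollary 1.** *In a weakly communicating model of period one, **RH** converges globally with variable horizon if and only if $v_n-ng^*$ converges for every $v_0$. If there is one critical class, the same holds with fixed horizon.*

We also obtain the exact condition on the transition law alone, for the zero terminal reward of [6].

**Corollary 2.** *Fix a weakly communicating transition law, and take $v_0=0$.*

(a) *Suppose that $\gamma=1$ or that the model is unichain. Then **RH** converges for every reward function if and only if every recurrent class of every decision rule has period $\gamma$. This holds with fixed and with variable horizon.*

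(b) *Otherwise, **RH** with variable horizon fails to converge for some reward function.*

*Proof.* By Remark 1, we may ask for global convergence for every reward function.

Each critical class contains a recurrent class of a decision rule. If all these have period $\gamma$, then every $\gamma_i$ equals $\gamma$. Under the hypothesis of (a), Condition A or B follows.

If some recurrent class has another period, give reward $0$ to its pairs and $-1$ to all others. It becomes the only critical class, and Theorem 1(b) applies.

For (b), give reward $0$ to two recurrent classes of the same rule, and $-1$ elsewhere. Then $\nu=2$ and $\gamma>1$, so both conditions fail. □

### 3.3 The role of ties

The bad rule in Theorem 1 may tie with a good one. We now show that no way of breaking ties helps when an attempt to change phase can always fail.

**Theorem 2.** *Consider a weakly communicating model with one critical class $C$, and $\gamma_1\ne\gamma$. Assume that:*

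(i) *every recurrent class of gain $g^*$ of a decision rule contains all the states of $C$;*

(ii) *every action at a state of $C$ leads with positive probability to the next cyclic subclass of $C$.*

*Then there is a terminal reward for which, at infinitely many horizons, every **RH** rule is suboptimal from every initial state.*

Assumption (i) holds when all rules are irreducible. By Remark 2, it also holds for almost every reward function.

*Proof.* Choose sources, let $\bar w$ be as in Lemma 2, and let $Z$ be a cell that is not a source. Put $y_0(s)=0$ if $(s,0)$ lies in a source, and $y_0(s)=\bar w(s,0)-1$ otherwise. Take $v_0=h+y_0$, and write $y_n=v_n-ng^*-h$.

By induction, $y_n\le\bar w(\cdot,n)$, with equality on the sources. The periodic limit of $y_n$ thus belongs to $\mathcal W$ and lies below $\bar w$. It equals $\bar w$, so
$$\varepsilon_n:=\min\{\bar w(s,n)-y_n(s):(s,n)\in Z\}\longrightarrow0.$$
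By (ii), every action at a point of $Z$ stays in $Z$ with positive probability. Since $\varepsilon_0=1$, induction gives $\varepsilon_n>0$ for all $n$.

If each state of $C$ has a critical action in $A_n$, then $\varepsilon_n\ge\varepsilon_{n-1}$, because critical actions stay in $Z$ and are greedy for $\bar w$. This cannot happen for all large $n$. So for infinitely many $n$, some state of $C$ has no critical action in $A_n$. By (i), no **RH** rule of such a horizon has a recurrent class of gain $g^*$. □

### 3.4 Discussion and examples

**Example 1.** Take two states. State $1$ earns $6$ and moves to state $0$. At state $0$, action $a$ earns $0$ and moves to state $1$. Action $b$ earns $1$ and moves to either state with probability $1/2$. Both rules are irreducible, with gains $3$ and $8/3$. Here $\gamma_1=2$ and $\gamma=1$.

With $v_0=0$, the difference $\Delta_n=v_n(1)-v_n(0)$ satisfies
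$$\Delta_{n+1}=6-\max\{\Delta_n,\,1+\Delta_n/2\}.$$
Hence $\Delta_{2j}=2-2^{1-j}<2$, and $b$ is strictly preferred at every odd horizon.

**Example 2.** With several critical classes, periods do not decide convergence with fixed horizon. Take a cycle $x\to y\to x$ and a loop at $z$, all with reward $0$. Add actions $x\to z$ and $z\to y$ with reward $-1$.

In a periodic solution, $w(z)$ is constant and $w_k(x)=w_{k-1}(y)$. For both added actions to be greedy at time $k$, we would need $w_k(x)=w(z)-1$ and $w(z)=w_k(x)-1$. This is impossible, so **RH** converges globally with fixed horizon, although Conditions A and B fail.

Now replace $z\to y$ by $z\to x$. All periods are unchanged. There is a periodic solution with $w(z)=0$, $w_k(x)=(-1)^k$ and $w_k(y)=-(-1)^k$. At odd times it makes the suboptimal cycle $x\to z\to x$ greedy.

The next section shows that this dependence on details cannot be captured by an efficient test.

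## 4 The complexity of convergence in the remaining cases

**Theorem 3.** *For finite models with rational data, deciding global convergence of **RH** is coNEXP-complete, with fixed horizon and with variable horizon. With fixed horizon, it remains coNEXP-complete for communicating models.*

By the time hierarchy theorem, none of these problems has a polynomial-time algorithm. No unproved complexity assumption is needed.

### 4.1 Simulating computations with VI

A *network* is a rational square matrix $W$, with the dynamics $x(t+1)=(Wx(t))^+$ on nonnegative vectors. A *circuit* is a composition of rational affine maps and coordinatewise positive parts.

A circuit $\Psi$ that maps the nonnegative orthant into itself can be iterated by a network. Add a coordinate equal to $1$ to supply constants, and sort the gates into $D$ layers. Carry a number $y$ across a layer as $(y^+,(-y)^+)$, and let the last layer feed the first. Suppose that the first layer starts at $X$. We use two initializations of the other layers.

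- If they start at $0$, the first layer holds $\Psi^j(X)$ at time $Dj$.
- If they start with the intermediate results of the evaluation of $\Psi(X)$, the first layer holds $\Psi^{\lceil t/D\rceil}(X)$ at every time $t$.

Following [18], one step of a deterministic machine with binary stacks is a circuit. Code a word $\omega$ by $\xi=\sum_j(2\omega_j+1)4^{-j}$, and put $\chi(y)=y^+-(y-1)^+$. Then $\chi(4\xi)$ tests whether the stack is nonempty, and $\chi(4\xi-2)$ reads its top. Popping is the map
$$\mathrm{pop}(\xi)=4\xi-\chi(4\xi)-2\chi(4\xi-2),$$
and pushing is affine. Control states are represented by bits. For a bit $\beta$ and $y\in[0,1]$, the product $\beta y$ equals $(y+\beta-1)^+$, which gives Boolean operations and selection.

**Lemma 3.** *For every language $\mathcal L$ in NEXP there is a network with a coordinate* out *and the following property. From any word, one computes in polynomial time an integer $H\ge1$, written in binary, and an initial vector $x(0)$. Each coordinate of $x(0)$ is either a rational in $[0,1]$ or an indeterminate $\xi$. The word belongs to $\mathcal L$ if and only if $x_{\rm out}(H)=0$ for some $\xi\in[0,1]$.*

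*Proof.* Take a stack machine that verifies witnesses for $\mathcal L$ and has an absorbing accepting state. Let $H_0$ be an exponential bound on the witness length and the running time. Put the word on one stack and $\xi$ on another.

In parallel, iterate $\xi_{j+1}=\mathrm{pop}(\xi_j)$ from $\xi_0=\xi$. Accumulate the distances from the $\xi_j$ to the set $I=\{0\}\cup[\frac14,\frac12]\cup[\frac34,1]$. This distance is piecewise linear, hence a circuit. By backward induction, $\xi$ codes a word of length at most $H_0$ if and only if $\xi_j\in I$ for all $j<H_0$ and $\xi_{H_0}=0$.

Let *out* be the sum of the accumulated distances, the current $\xi_j$, and $(1-\text{accepting bit})^+$. After $H_0$ steps it vanishes exactly when $\xi$ codes a witness of length at most $H_0$ that has been accepted. Use the first initialization, and $H=DH_0$. □

We now embed a network in an MDP that has a reference state $o$. Let $L\ge1$ be a rational number at least twice the largest absolute row sum of $W$. Create states $i^+$ and $i^-$ for each coordinate $i$.

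The distribution $\alpha_i$ gives mass $(W_{ij})^+/L$ to $j^+$ and mass $(-W_{ij})^+/L$ to $j^-$, for each $j$. The remaining mass, at least $1/2$, goes to $o$. The distribution $\beta_i$ is the same with $j^+$ and $j^-$ exchanged.

State $i^+$ has two *computing actions*, with transition laws $\alpha_i$ and $\beta_i$. State $i^-$ has only the second. Their rewards are zero. Put $\Delta_i=v(i^+)-v(i^-)$. Since $\alpha_iv-\beta_iv=(W\Delta)_i/L$, one step of **VI** with these actions performs
$$\Delta\longmapsto(W\Delta)^+/L.\tag{2}$$

### 4.2 Proof of Theorem 3

**Upper bound.** To certify non-convergence, guess conserving rules $d_k$ for $k\in\mathbb Z_J$, a conserving rule $d$, and times $k(s)$. For a fixed horizon, the $k(s)$ must all be equal. Check that $g^d\ne g^*$.

Then check that some $J$-periodic $w$ satisfies (1), with $d_k$ greedy at time $k$ and $d(s)$ greedy at time $k(s)$. This is a linear feasibility problem of exponential size. By Proposition 1, non-convergence is in NEXP.

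**The model.** For hardness, start from Lemma 3. Take the first $m$ primes $q_1,\dots,q_m$, with $m$ minimal such that their product $Q$ exceeds $H$. Put $B=3m$ and $\kappa=H+1$. Rewards that are not mentioned are zero.

1. There are two absorbing states, $o$ and $\iota$.

2. For each $l\le m$ there is a *clock*, with states $(l,j)$ for $j\in\mathbb Z_{q_l}$ and transitions $(l,j)\to(l,j-1)$. Let $\rho_t$ be the uniform distribution on the $m$ states $(l,t\bmod q_l)$.

3. Each network state has its computing actions and one *loading action*. This action earns $1-B/2$. It moves according to $\rho_0$ with probability $1/2$, and to $o$ otherwise. At $i^+$ it is modified as follows: if $x_i(0)$ is a constant, add $x_i(0)/2$ to the reward; if $x_i(0)=\xi$, replace $o$ by $\iota$.

4. Consider the following *tests* on a vector $w$, where an equality counts as two inequalities:
$$w(\mathrm{out}^-)\ge w(\mathrm{out}^+),\qquad w(o)\le w(\iota)\le w(o)+1,\qquad w(l,j)=w(o)+B\,\mathbf 1\{j\equiv\kappa\bmod q_l\}.$$
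Each test $e$ has the form $\lambda+w(s)\ge\lambda'+w(s')$, with $\lambda,\lambda'\in\{0,1,B\}$. It gets two states, $e'$ and $e''$. Both have an action that earns $\lambda$ and moves to $s$. State $e''$ also has an action that earns $\lambda'$ and moves to $s'$.

5. State $F$ moves to a uniformly chosen $e'$ with probability $1/B$, and according to $\rho_{\kappa+1}$ otherwise. State $G$ does the same with the states $e''$.

6. State $M$ may stay where it is or move to $G$.

7. State $u$ may move to $F$, move to $M$ with reward $-1$, or *wait* at $u$ with reward $-1$.

The construction takes polynomial time. The possible recurrent classes are $o$, $\iota$, the clocks, the loop at $M$, and waiting at $u$. Hence $g^*=0$, and a rule is optimal exactly when it does not wait.

By Proposition 1, it suffices to prove that waiting is greedy in some periodic solution if and only if the word belongs to $\mathcal L$. Items 4 and 5 give, in every periodic solution,
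$$w_{k+2}(F)\le w_{k+2}(G),\quad\text{with equality if and only if }w_k\text{ passes all tests.}\tag{3}$$

**Standard solutions.** Call a periodic solution *standard* if, for all $k$,
$$w_k(o)=0,\qquad w_k(\iota)=\xi\in[0,1],\qquad w_k(l,j)=B\,\mathbf 1\{j\equiv k\bmod q_l\}.$$
Then $\rho_tw_k=B$ if $k\equiv t\pmod Q$, and $0\le\rho_tw_k\le B-3$ otherwise.

At times $k\equiv1\pmod Q$, loading is therefore worth $1+x_i(0)/2$ at $i^+$ and $1$ at $i^-$. At other times it is worth at most $0$.

Computing actions go to $o$ with probability at least $1/2$. Considering the maximum and the minimum over one period shows that all network values lie in $[0,3/2]$. Computing actions are thus worth between $0$ and $3/4$.

So loading attains the maximum when $k\equiv1\pmod Q$, and computing attains it at other times. The network values are $Q$-periodic, and (2) gives
$$w_\kappa(\mathrm{out}^+)-w_\kappa(\mathrm{out}^-)=x_{\rm out}(H)/(2L^H).\tag{4}$$
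The test states have values in $[0,B]$. Consequently,
$$w_{\kappa+2}(G)\ge B-1,\qquad w_{k+2}(G)\le\Big(1-\frac1B\Big)(B-3)+1\le B-2\quad\text{if }k\not\equiv\kappa\pmod Q.\tag{5}$$

Conversely, for every $\xi\in[0,1]$, these rules define $Q$-periodic values that satisfy (1) on the states of items 1–5. Put $\mu=w_{\kappa+2}(G)$, which is the maximum of $w_k(G)$ by (5). Setting
$$w_k(M)=\mu,\qquad w_k(u)=\max\{w_{k-1}(F),\,\mu-1\}$$
completes a standard solution.

**The equivalence.** If the word belongs to $\mathcal L$, choose $\xi$ with $x_{\rm out}(H)=0$ and take the solution just constructed. By (4), $w_\kappa$ passes all tests. By (3), $w_{\kappa+2}(F)=\mu$, and so $w_{\kappa+3}(u)=\mu$. By (5), $w_{\kappa+3}(F)\le\mu-1$. Waiting is therefore greedy at time $\kappa+4$.

Conversely, take any periodic solution. The sequence $w_k(M)$ is nondecreasing and periodic, hence a constant $\mu$. For all $k$ we have $w_k(F)\le w_k(G)\le\mu$. Waiting cannot be greedy at a time when $w_k(u)$ is largest, so $\mu-1\le w_k(u)\le\mu$ for all $k$.

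Suppose that waiting is greedy at time $k$. Then $w_{k-1}(u)=\mu$, which forces $w_{k-2}(F)=w_{k-2}(G)=\mu$. By (3), $w_{k-4}$ passes all tests. Shift time so that $k-4=\kappa$, and subtract the constant $w(o)$.

The values at $o$ and $\iota$ are constant in time, and the clock values rotate. The tests therefore show that the solution is standard. The first test and (4) give $x_{\rm out}(H)=0$, so the word belongs to $\mathcal L$. This proves hardness for both notions of convergence.

**Communicating models.** Put $K=2B$ and add the following deterministic actions:

- with reward $-K$: the actions $o\to\iota$, $\iota\to o$, and, for every $l$, $(l,0)\to o$ and $o\to(l,-1)$;
- with reward $-2K$: the action $o\to M$;
- with reward $-3K$: an action from $o$ to every state.

The model is now communicating. Between two visits to $o$, positive rewards total at most $B$. So every recurrent class that uses a new action has negative gain, and $g^*$ is still $0$. The standard solutions constructed above have values in $[-1,B]$, and nonnegative values at $o$, $\iota$ and the clock states. They remain solutions.

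Take any $J$-periodic solution. By Lemma 1(a), the values at $o$, $\iota$ and $M$ are still constant, and the clock values still rotate. Normalize $w(o)=0$.

The new actions at $o$ give $w(M)\le2K$, and bound the values at $\iota$ and on the clocks by $K$. It follows that network values are at most $K$, that the test states, $F$ and $G$ have values at most $K+B$, and that $w_k(u)\le2K$. The actions of reward $-3K$ are never greedy.

Suppose that a rule greedy at a single time $k$ has a recurrent class using a new action. This class contains $o$, and the rule leaves $o$ in one of three ways. In each case it must also return to $o$.

- Toward $\iota$. Going gives $w(\iota)=K$, and returning gives $w(\iota)=-K$.
- Toward $(l,-1)$. Going gives $w_{k-1}(l,-1)=K$, and returning gives $w_k(l,0)=-K$. But these two values are equal.
- Toward $M$. Going gives $w(M)=2K$, and leaving $M$ gives $w(M)=w_{k-1}(G)\le K+B<2K$.

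All three cases are impossible. So a rule greedy at a single time is again suboptimal exactly when it waits at $u$. The equivalence above applies unchanged. □

## 5 On the zero terminal reward and the choice of the horizon

Theorem 1 concerns all terminal rewards. For one prescribed terminal reward there is no decidable criterion, even in the class covered by Theorem 1(b).

**Theorem 4.** *Consider communicating models with rational data, one critical class, and $v_0=0$.*

(a) *Convergence of **RH**, with fixed or with variable horizon, is $\Sigma^0_2$-complete, hence undecidable.*

(b) *Given a state $s$, it is undecidable whether some horizon $n$ satisfies $g^*(s)-u_n(s)<1/2$. No total computable function of the model bounds the least such $n$ on the models where **RH** converges.*

*Both statements hold for any way of breaking ties.*

*Proof.* Take a stack machine in which some control states are marked. By the second initialization of Section 4.1, it is simulated by a network with two distinguished coordinates, $1$ and $2$. We have $x_1(t)>x_2(t)$ if step $\lceil t/D\rceil$ is in a marked state, and $x_1(t)<x_2(t)$ otherwise. Scale $x(0)$ so that its entries lie in $[0,1]$.

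By Remark 1, we may use any rational terminal reward. Embed the network with its computing actions only, and put $v_0(i^+)=x_i(0)$ and $v_0(i^-)=0$. Let $\alpha$ be uniform on $\{1^+,2^-\}$, and let $\beta$ be uniform on $\{1^-,2^+\}$. Add the following states, with rewards and terminal values zero unless mentioned.

- A cycle $c_0\to c_1\to c_0$, with $v_0(c_0)=2$ and $v_0(c_1)=-2$. From $c_0$ one may also jump to any state, with reward $-5$.
- The state $o$, which now moves to $c_0$ or $c_1$ with equal probabilities.
- A state $b$ that moves according to $\beta$.
- For $e=0,1$, a state $z_e$ with $v_0(z_e)=1/2$ and three actions. *Waiting* earns $-1$ and stays at $z_e$. The *first exit* earns $-1$, and moves according to $\alpha$ or to $c_e$ with equal probabilities. The *second exit* earns $-2$, and moves to $b$ or to $c_{1-e}$ with equal probabilities.
- A state $s$ that moves to $z_0$ or $z_1$ with equal probabilities.

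This model is communicating, $g^*=0$, and $\{c_0,c_1\}$ is its only critical class.

By induction, all values are at most $2$ and jumps are never chosen. Also $v_n(c_e)=2(-1)^{n-e}$, $v_n(o)=0$ and $v_n(z_e)\le1/2$. The values at $b$ and at the network states lie in $[0,1]$. By (2), $\alpha v_t-\beta v_t$ has the sign of $x_1(t)-x_2(t)$.

Let $t\equiv e\pmod2$. At horizon $t+1$, the first exit is the unique best action at $z_e$, with value $\alpha v_t/2$. At horizon $t+2$, waiting, the first exit and the second exit are worth respectively
$$\alpha v_t/2-1,\qquad\text{at most }-3/2,\qquad\beta v_t/2-1.$$

Hence, if step $\lceil t/D\rceil$ is marked, every **RH** rule of horizon $t+2$ waits at exactly one of $z_0,z_1$, and loses $1/2$ from $s$. If that step is not marked, every such rule is optimal. At horizon $1$, waiting is the unique best action at $z_1$, and the loss is $1/2$.

So **RH** converges, in either sense, if and only if the machine visits marked states finitely often. This property is $\Sigma^0_2$-complete, by reduction from finiteness of recursively enumerable sets [19]. Convergence belongs to $\Sigma^0_2$ by its definition, since the sets $A_n(s)$ and the gains of rules are computable. This proves (a).

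For (b), make the halting state absorbing and mark all other states. A horizon with loss below $1/2$ exists exactly when the machine halts. In that case **RH** converges, and the least such horizon exceeds the halting time. A computable bound would decide the halting problem. □

## 6 Conclusions

For weakly communicating models with one critical class, global convergence of **RH** comes down to comparing two periods. With a variable horizon, the same comparison and the condition of Schweitzer and Federgruen settle all weakly communicating models. For a fixed horizon with several critical classes, and for multichain models, the question is coNEXP-complete. For the single terminal reward zero, it is undecidable.

These results also clarify the role of the modified procedure of [6], which first applies the aperiodicity transformation of [14] and thereby enforces Condition A. For a unichain model, the unmodified procedure already converges globally exactly when $\gamma_1=\gamma$. When $\gamma_1\neq\gamma$, Theorem 2 shows that, under its two assumptions, no tie-breaking rule can replace the transformation.

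We have not characterized convergence under the most favorable tie-breaking outside those assumptions. Convergence for almost every terminal reward, rather than for all of them, also remains open.
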